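# Bayes-Optimal Inverse Covariance Selection for Low-Density or Well-Conditioned Wigner Models via Alternating Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a random Gaussian graphical model on $n$ variables can be learned from $p\sim\alpha n$ samples. The inverse covariance matrix has unit diagonal and i.i.d. off-diagonal entries $\xi_{ij}/\sqrt n$. The law of $\xi_{ij}$ is fixed and known, with mean zero, variance below $1/4$ and a finite fourth moment. We replace the two proximal steps of the alternating linearization method by posterior means, so an iteration still costs one eigendecomposition. Under a uniqueness condition on a scalar fixed-point equation, this method attains the least mean squared error, the least Kullback–Leibler loss and the best ROC curve among all estimators, efficient or not. Here $n\to\infty$ first, and then the number of iterations grows. Under the same condition we compute the limiting mutual information. We prove the condition for every $\alpha$ if the edge density is below an absolute constant, if the limiting condition number is at most 3, or if the entry law is log-concave.

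## 1 Introduction

The conditional independence graph of a Gaussian vector $\mathcal N(0,\Sigma)$ in $\mathbb R^n$ is the nonzero pattern of $\Theta=\Sigma^{-1}$. Sparse inverse covariance selection (SICS) seeks $\Theta$ and this graph from the sample covariance $\hat\Sigma$ of $p$ observations. The standard estimator [2] solves

$$\min_{X\succ0}\ -\log\det X+\langle\hat\Sigma,X\rangle+\rho\|X\|_1. \tag{1}$$

Scheinberg, Ma and Goldfarb [1] solve (1) by an alternating linearization method (ALM). One of its steps acts on eigenvalues and the other on entries. They interpret each step as estimation under a Gaussian prior supplied by the other step. They also report nearly identical ROC curves for three solvers of (1), which leaves open how well any method could do. Their synthetic experiments use $p=5n$, and about 7% of the entries are nonzero in the example whose sparsity they examine. We study this kind of scaling, in which the sample size and the degrees are both proportional to $n$.

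The usual theory does not give the optimal accuracy in this regime. Consistency results for (1) [3] and efficient entrywise inference [4, 5] require degrees much smaller than $p$. Wang et al. [6] and Misra et al. [7] determine the order of the sample size needed for exact recovery, but not the best error rates when recovery is partial. Nonlinear shrinkage [8] has exact proportional asymptotics, but ignores sparsity.

Exact Bayes risks are known for regression with an i.i.d. design [9] and for denoising rotationally invariant matrices [10]. Combining an entrywise prior with a nonlinear dependence on a matrix of extensive rank is harder. For the related problem of extensive-rank matrix factorization, [11, 12] give nonrigorous predictions.

**Our contribution.** We take the Bayesian reading of ALM literally, replacing its two posterior modes by posterior means. For the Wigner model of Section 2, we find the limiting error of every iterate. Under a uniqueness condition (U), we prove that the iterates asymptotically recover the posterior marginal of each entry of $\Theta$. This gives the Bayes risk and the optimal ROC curve, and the same proof gives the mutual information.

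We verify (U) at every ratio $p/n$ in three cases: edge density below an absolute constant, condition number at most 3, and log-concave entries. The first two cases allow discrete and spike-and-slab priors. In all three, unlimited computation gives no asymptotic advantage. To our knowledge, these are the first exact optimality results for graph recovery in this regime. We do not know whether (U) always holds.

Several ingredients are borrowed.

- The multiplier updates are those of expectation consistent inference and orthogonal or vector approximate message passing [13–15]. Their relation to Peaceman–Rachford splitting is discussed in [16].
- Our analysis of the iterates uses graph matrices [17], in the spirit of the vector calculus of Jones and Pesenti [18]. Speicher and Wendel [19] treat one entrywise operation on an invariant matrix. The closest technique is that of Potechin and Xu [20], who use free independence of graph matrices to construct solutions of the Lovász theta program.
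- Proving optimality by integrating an algorithm's error is the area argument of [21, 22].
- Convergence of conditional expectations in convex matrix models is studied by Jekel [23]. We prove the case we need directly.

**Organization of the paper.** Section 2 gives the model, the algorithm and its limiting errors. Section 3 states the optimality theorems, and Section 4 applies them to edge recovery. The proofs are in the Appendix.

## 2 Alternating Linearization with Posterior Means

Fix a law $P$ with mean zero, variance $v\in(0,1/4)$ and a finite fourth moment. Let $A$ be symmetric with zero diagonal and $A_{ij}=\xi_{ij}/\sqrt n$, where the $N=\binom n2$ variables $\xi_{ij}$, $i<j$, are i.i.d. with law $P$. The extreme eigenvalues of $A$ tend to $\pm2\sqrt v$ [24].

Fix $c\in(2\sqrt v,1)$, and let $\Theta$ be $I+A$ with the eigenvalues of $A$ clipped to $[-c,c]$. With probability tending to one, nothing is clipped. The graph is Erdős–Rényi with density $\varepsilon=P(\xi\neq0)$, and the condition number of $\Theta$ tends to $\kappa=(1+2\sqrt v)/(1-2\sqrt v)$.

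The data $\mathcal D$ are $p$ independent samples $y_j\sim\mathcal N(0,\Sigma)$, where $\Sigma=\Theta^{-1}$ and $p/n\to\alpha\in(0,\infty)$. We put $\hat\Sigma=p^{-1}\sum_jy_jy_j^\top$. The loss of a covariance estimate $W$ is

$$L(W)=\tfrac2n\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,W)\big).$$

**The entrywise step.** Consider the scalar observation

$$V=\xi+z/\sqrt r, \tag{2}$$

where $\xi\sim P$ and $z\sim\mathcal N(0,1)$ are independent. Write $\eta_r(V)=\mathbb E[\xi\mid V]$, $e(r)=\mathbb E(\xi-\eta_r(V))^2$ and $i(r)=I(\xi;V)$. The function $\eta_r$ replaces soft thresholding. For $0\le x<1$, put

$$\Omega_x(r)=\frac1{(1-x)e(r)}-r .$$

Comparison with the best linear estimator gives $\Omega_x(r)\ge1/v$.

**The spectral step.** Suppose that $A$ had a Gaussian prior with mean $B$ and entry variance $1/(\omega n)$. Its posterior would then depend on $B$ and the data only through $T=\omega B-(p/n)\hat\Sigma$.

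The limit of this problem is described by three free variables with trace $\tau$: a semicircular $a$ of variance $v$, a standard semicircular $s$, and a free Poisson variable $w$ of rate $\alpha$ and jump size 1. For $\omega\ge1/v$, set

$$\lambda=\omega-1/v,\qquad t=\lambda a+\sqrt\lambda\,s-(1+a)^{-1/2}w(1+a)^{-1/2}. \tag{3}$$

Let $\psi_{\alpha,\omega}(t)$ and $\sigma_{\alpha,\omega}(t)$ be the $L^2(\tau)$ projections of $a$ and $(1+a)^{-1}$ onto the functions of $t$. These scalar functions do not depend on $n$, and can be approximated by least squares from the moments of $(a,t)$. Define

$$m(\alpha,\omega)=\tau\big((a-\psi(t))^2\big),\qquad R(\alpha,\omega)=\frac1{m(\alpha,\omega)}-\omega,$$

$$\ell(\alpha,\omega)=\tau(\log\sigma(t))+\tau(\log(1+a)),\qquad \gamma=\tau\big((1+a)^{-1}\big)=\frac2{1+\sqrt{1-4v}} .$$

> **Algorithm 1: Bayesian ALM**
>
> **Input:** $B^0=0$, $\omega_0=1/v$. **For** $k=0,1,\dots$:
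>
> 1. Put $T^k=\omega_kB^k-(p/n)\hat\Sigma$. From its eigendecomposition, compute $X^k=\psi_{\alpha,\omega_k}(T^k)$ and $W^k=\sigma_{\alpha,\omega_k}(T^k)$.
> 2. Put $r_k=R(\alpha,\omega_k)$ and $V^k=X^k+(\omega_k/r_k)(X^k-B^k)$.
> 3. Put $Y^{k+1}_{ij}=\eta_{r_k}(\sqrt n\,V^k_{ij})/\sqrt n$ for $i\ne j$, and $Y^{k+1}_{ii}=0$.
> 4. Put $\omega_{k+1}=\Omega_0(r_k)$ and $B^{k+1}=Y^{k+1}+(r_k/\omega_{k+1})(Y^{k+1}-V^k)$.

The estimates of $\Theta$ and $\Sigma$ are $I+Y^k$ and $W^k$. The matrix $I+B^k$ plays the role of $Y^k+\mu\Lambda^k$ in [1], with $\mu=\alpha/\omega_k$. Steps 2 and 4 are the two multiplier updates of the symmetric method, with step sizes dictated by the model.

**Theorem 2.1.** *In the model above, fix $k$ and let $n\to\infty$. Then $(\xi_{12},\sqrt nV^k_{12})$ converges in law to $(\xi,\xi+z/\sqrt{r_k})$, and*

$$\tfrac1n\mathbb E\|Y^{k+1}-A\|_F^2\to e(r_k),\qquad \mathbb EL(W^k)\to\ell(\alpha,\omega_k).$$

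*The sequence $r_k$ is nondecreasing. Its limit $r_*$ is the smallest solution of $r=R(\alpha,\Omega_0(r))$, and $\alpha\le r_*\le\gamma^2\alpha$.*

## 3 Optimality of Bayesian ALM for SICS

Put $\omega_*=\Omega_0(r_*)$. We use the following condition on $(P,\alpha)$.

**(U)** There is $\bar\alpha>\alpha$ such that, for all $\beta\in(0,\bar\alpha)$ and $x\in[0,1)$, the equation

$$r=R(\beta,\Omega_x(r)) \tag{4}$$

has only one solution.

**Theorem 3.1.** *In the model of Section 2, assume (U).*

*(i) The mutual information satisfies*

$$\frac{I(A;\mathcal D)}N\to i(r_*)-\frac12\log\Big(1+\frac{r_*}{\omega_*}\Big)+\int_0^\alpha\ell(\beta,\omega_*)\,d\beta .$$

*(ii) We have $I(\xi_{12};\mathcal D)\to i(r_*)$. Let $f$ be bounded and measurable, or the identity, and put $f_r(V)=\mathbb E[f(\xi)\mid V]$ in (2). Then*

$$\lim_{k\to\infty}\limsup_{n\to\infty}\ \mathbb E\Big(\mathbb E[f(\xi_{12})\mid\mathcal D]-f_{r_k}(\sqrt nV^k_{12})\Big)^2=0 .$$

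*(iii) With infima over all estimators,*

$$\inf_{\hat A}\tfrac1n\mathbb E\|\hat A-A\|_F^2\to e(r_*),\qquad \inf_W\mathbb EL(W)\to\ell(\alpha,\omega_*).$$

*Algorithm 1 attains both limits as $n\to\infty$ and then $k\to\infty$.*

**Theorem 3.2.** *There is an absolute constant $\varepsilon_0>0$ such that, in the model of Section 2, each of the following implies (U):*

*(a) $v\le1/16$, that is, $\kappa\le3$;*

*(b) $P(\xi\ne0)\le\varepsilon_0$;*

*(c) $\alpha<\varepsilon_0$;*

*(d) $P$ is log-concave.*

The proof of Theorem 3.1 counts the information in the data in two ways. If the samples are revealed one at a time, the prediction loss of any algorithm bounds $I(A;\mathcal D)$ from above. If the entries of $A$ are revealed one at a time, what any algorithm learns about the next entry bounds it from below. The parameter $x$ in (4) is the fraction already revealed. Under (U), the two bounds supplied by Algorithm 1 coincide, so neither can be improved. The argument never has to analyze the true posterior, which need not be log-concave.

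## 4 Recovering the Sparsity Pattern

Let $0<\varepsilon<1$. The false positive rate of a rule is its expected number of selected non-edges divided by $(1-\varepsilon)N$. Its true positive rate is its expected number of selected edges divided by $\varepsilon N$. Let $\mathrm{ROC}_r$ be the optimal ROC curve for testing $\xi=0$ against $\xi\sim P(\cdot\mid\xi\neq0)$ in (2).

**Corollary 4.1.** *Assume (U). For any sequence of edge selection rules, every limit point of the pair of rates lies on or below $\mathrm{ROC}_{r_*}$. Applying the scalar likelihood ratio test to each $\sqrt nV^k_{ij}$ attains this curve as $n\to\infty$ and then $k\to\infty$.*

The bound applies in particular to (1), however $\rho$ is chosen. For small densities it yields a sharp sample size.

**Corollary 4.2.** *Fix $v<1/4$ and $\beta>0$. Let $\xi$ equal each of $\pm\sqrt{v/\varepsilon}$ with probability $\varepsilon/2$, and zero otherwise. Put $d=\varepsilon n$, and suppose that*

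$$p\sim2\beta\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2d\log\frac nd .$$

*As $n\to\infty$ and then $\varepsilon\to0$, the least expected number of misclassified pairs, divided by $\varepsilon N$, tends to $1$ if $\beta<1$ and to $0$ if $\beta>1$.*

## Appendix

We use the following standard facts.

- **(F1)** Let a random vector be observed in standard Gaussian noise at signal-to-noise ratio $\lambda$, with posterior covariance $\mathcal C$. Then $\partial_\lambda I=\frac12\mathbb E\operatorname{Tr}\mathcal C$ and $\partial_\lambda\mathbb E\operatorname{Tr}\mathcal C=-\mathbb E\operatorname{Tr}\mathcal C^2$ [25, 26]. Both identities also hold conditionally on other observations.
- **(F2)** Let $e^{-U}$ be a density on a convex set, with $\nabla^2U\succeq\omega I$. Then $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2U)^{-1}\nabla f\rangle$ (Brascamp–Lieb). Tilting by $e^{\langle u,\cdot\rangle}$ moves the law by at most $|u|/\omega$ in the Wasserstein distance $W_2$ [27, 28]. If the density vanishes smoothly at the boundary, then $\mathrm{Cov}^{-1}\preceq\mathbb E\nabla^2U$ (Cramér–Rao).
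- **(F3)** Differential entropy $\mathsf h$ and Fisher information $\mathsf J$ satisfy $\mathsf h(\nu')-\mathsf h(\nu)\le W_2(\nu,\nu')\sqrt{\mathsf J(\nu)}$ [28].
- **(F4)** Independent GOE and Wishart matrices are asymptotically free, and their norms are bounded with probability tending to one. On a full Fock space, let $\hat u$ be creation plus annihilation by a real vector $u$. In the vacuum state, $\hat u$ is semicircular with variance $\|u\|^2$, and orthogonal vectors give free operators [29].

We also use that a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Constants $C$ do not depend on $n$.

### A.1 The spectral step

Let $H=1/((1+a_1)(1+a_2))$, where $a_1,a_2$ are independent real random variables with the semicircle law of variance $v$. The Stieltjes transform of this law gives

$$\mathbb EH=\gamma^2,\quad \mathbb EH^2=\frac{\gamma^4}{(1-v\gamma^2)^2},\quad \mathbb EH^{-1}=1,\quad \mathbb EH^{-2}=(1+v)^2. \tag{5}$$

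**Lemma A.1.** *Let $\alpha\ge0$ and $\omega\ge1/v$.*

*(a) The functions $\psi,\sigma$ can be chosen bounded and Lipschitz, with $\sigma\ge1/2$. The functions $m,\ell$ are continuous, and $a-\psi(t)$ is orthogonal to $\lambda a+\sqrt\lambda s$.*

*(b) The function $\Psi(\alpha,\omega)=\int_0^\alpha\ell(\beta,\omega)\,d\beta$ is $C^1$. It satisfies $\partial_\omega\Psi=\frac12(m-1/\omega)$ and $0\le\Psi\le C\alpha/\sqrt\omega$.*

*(c) The function $R$ is nondecreasing in both arguments, and*

$$\alpha\max\Big\{1,\ \mathbb E\frac H{1+\alpha vH}\Big\}\le R\le\gamma^2\alpha. \tag{6}$$

*For $\alpha>0$, put $q=R/(\omega+R)$ and $h=R/\alpha$. The increments of $R$ in $\omega$ are bounded by the integral of any one of the continuous functions*

$$D_0=\frac{\omega+R}{\omega+\alpha/4}-1,\qquad D_\theta=q^2\,\mathbb E(h/H-1)_+^2+q^\theta\,\mathbb E(H/h-1)_+^\theta\quad(1\le\theta\le2).$$

*Proof.* We realize (3) as the limit of a log-concave model. Within this proof, $A$, $\Sigma$ and $T$ refer to that model.

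Equip the symmetric matrices with the inner product $\frac n2\operatorname{tr}XY$ and its norm $|\cdot|$. This space has dimension $N'=n(n+1)/2$, and its standard Gaussian $G$ is a GOE matrix. Fix $c'\in(c,1)$. Put $\chi(y)=(1-u^3)_+^8$, where $u=(|y|-c)_+/(c'-c)$, and give $A$ the density proportional to

$$e^{-|A|^2/2v}\det\chi(A).$$

This law is supported on $\|A\|<c'$ and is within $o(1)$ of the law of $\sqrt v\,G$ in total variation. The function $-\log\det\chi(A)$ is convex, and its Hessian has norm at most $\frac2n|(\log\chi)''(\|A\|)|$. Since $\chi\cdot((\log\chi)'')^2$ is bounded, this norm tends to zero in $L^2$.

We observe $\lambda A+\sqrt\lambda G$, with $G$ independent of $A$, and $p$ samples with covariance $\Sigma=(I+A)^{-1}$. The posterior $\pi_T$ depends only on

$$T=\lambda A+\sqrt\lambda G-\tfrac1n\textstyle\sum_jy_jy_j^\top .$$

Its density is proportional to

$$\exp\big(\tfrac n2\operatorname{tr}TA-\tfrac\omega2|A|^2\big)\det(I+A)^{p/2}\det\chi(A).$$

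The Hessian $\mathcal K$ of its potential is $X\mapsto\omega X+\frac pn\Sigma X\Sigma$, plus the negligible positive term above. Hence the spectral distribution of $\mathcal K$ tends to the law of $\omega+\alpha H$. By (F4), $(A,T)$ converges in joint distribution to $(a,t)$.

(a) Let $f(y)$ be $y$ or $(1+y)^{-1}$ on $[-c',c']$, and put $F(T)=\mathbb E[f(A)\mid T]$. This map is orthogonally equivariant. By (F2) it is $C$-Lipschitz.

If $T$ is diagonal, conjugation by sign matrices shows that $F(T)$ is diagonal. Exchanging two diagonal entries then gives $|F_{ii}-F_{jj}|\le C|T_{ii}-T_{jj}|$. Thus $F(T)=\varphi_T(T)$, where $\varphi_T$ lies in the class $\mathcal F$ of $C$-Lipschitz functions with values in the range of $f$.

The class $\mathcal F$ is compact under locally uniform convergence. Therefore $n^{-1}\|f(A)-\varphi(T)\|_F^2$ tends to $\tau((f(a)-\varphi(t))^2)$ uniformly over $\varphi\in\mathcal F$, in probability and in mean. It follows that the lower limit of the Bayes error is at least the minimum of this expression over $\mathcal F$. Its upper limit is at most the infimum over all bounded continuous $\varphi$. So the projection of $f(a)$ is given by some $\varphi\in\mathcal F$, and Pythagoras' theorem yields

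$$n^{-1}\mathbb E\|F(T)-\varphi(T)\|_F^2\to0 .$$

This holds along every sequence $(p/n,\omega_n)\to(\alpha,\omega)$, so $m$ and $\ell$ are continuous. Finally, $A-\mathbb E[A\mid T]$ is orthogonal to the observation $\lambda A+\sqrt\lambda G$, and this relation passes to the limit.

(b) Let $\nu_T$ be the conditional law of a further sample given $T$, and put $\bar\Sigma_T=\mathbb E[\Sigma\mid T]$. We claim that, uniformly on $\|T\|\le K$,

$$0\le\mathsf h(\mathcal N(0,\bar\Sigma_T))-\mathsf h(\nu_T)=o(n). \tag{7}$$

Round the eigenvalues of $T$ to a grid of mesh $\delta$, obtaining $T'$. Couple $\pi_T$ and $\pi_{T'}$ by (F2), and write the sample as $\Sigma^{1/2}z$. This gives $W_2(\nu_T,\nu_{T'})\le C\delta\sqrt n$, and the same bound for the two Gaussian laws.

Both $\nu_{T'}$ and $\mathcal N(0,\bar\Sigma_{T'})$ are invariant under the orthogonal group of each of the $O(K/\delta)$ eigenspaces of $T'$. For an eigenprojection $Q$, the radius $\|Qy\|$ has the same second moment under both laws. It also has variance $O(1)$ under both. Indeed, Gaussian concentration puts $\|Q\Sigma^{1/2}z\|$ within $O(1)$ of $\|Q\Sigma^{1/2}\|_F$ in $L^2$, and the latter has variance $O(1/n)$ by (F2).

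Using the same directions in each eigenspace, we obtain

$$W_2\big(\nu_T,\mathcal N(0,\bar\Sigma_T)\big)\le C\delta\sqrt n+C\sqrt{K/\delta}.$$

Convexity of Fisher information gives $\mathsf J(\nu_T)\le2n$, so (F3) proves (7).

The entropy difference in (7) is $O(n)$ for every $T$, by concavity of entropy. Hence the information in one further sample is

$$\tfrac12\mathbb E[\log\det\bar\Sigma_T-\log\det\Sigma]+o(n)=\tfrac n2\big(\ell(\alpha,\omega)+o(1)\big).$$

By the chain rule and bounded convergence,

$$I\big(A;y_1,\dots,y_p\mid\lambda A+\sqrt\lambda G\big)/N'\to\Psi(\alpha,\omega).$$

Apply (F1) with and without the samples, and use $m(0,\omega)=1/\omega$. The increments of $\Psi$ in $\omega$ are then the integrals of $\frac12(m-1/\omega)$. Both partial derivatives are continuous. Lastly,

$$0\le\ell\le C\|\sigma(t)-(1+a)^{-1}\|_{L^2(\tau)}\le C\sqrt m\le C/\sqrt\omega .$$

(c) Let $\mathcal C$ be the covariance operator of $\pi_T$. Write $\overline{\operatorname{Tr}}=\operatorname{Tr}/N'$ and $m_n=\mathbb E\overline{\operatorname{Tr}}\,\mathcal C$, so that $m_n\to m$. By (F2),

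$$\mathcal C\preceq\mathbb E[\mathcal K^{-1}\mid T],\qquad \mathcal C^{-1}\preceq\mathbb E[\mathcal K\mid T]. \tag{8}$$

Jensen's inequality and (5) give

$$\frac1{\omega+\alpha\gamma^2}\le m\le\mathbb E\frac1{\omega+\alpha H}\le\frac1{\omega+\alpha}.$$

Together with $R\ge\omega(1-\omega m)$ and $\omega\ge1/v$, this proves (6).

More samples reduce $m_n$, so $R$ is nondecreasing in $\alpha$. By (F1),

$$\partial_\omega(1/m_n-\omega)=\mathbb E\overline{\operatorname{Tr}}(\mathcal C/m_n-I)^2\ge0. \tag{9}$$

Since $\mathcal C\preceq(\omega+p/4n)^{-1}I$, the upper limit of (9) is at most $D_0$.

For $y>0$ we have $(y-1)^2\le(y-1)_+^2+(1/y-1)_+^\theta$. The trace of an increasing convex function is monotone and convex. Hence (8) bounds (9) by

$$\mathbb E\overline{\operatorname{Tr}}(\mathcal K^{-1}/m_n-I)_+^2+\mathbb E\overline{\operatorname{Tr}}(m_n\mathcal K-I)_+^\theta\ \longrightarrow\ \mathbb E\Big(\frac{R-\alpha H}{\omega+\alpha H}\Big)_+^2+\mathbb E\Big(\frac{\alpha H-R}{\omega+R}\Big)_+^\theta .$$

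This is at most $D_\theta$, because $\alpha H/(\omega+\alpha H)\le q$ when $\alpha H\le R$. The derivatives (9) are locally bounded uniformly in $n$, so we may integrate and pass to the limit. ∎

### A.2 The iterates

Let $g^1_{ij},g^2_{ij}$, $i<j$, be independent standard Gaussians, extended symmetrically.

A *diagram* is a multigraph with two ordered terminals. It is built from single edges $e_1,e_2$, of colors 1 and 2, by series composition $\Gamma\Delta$ and parallel composition $\Gamma\parallel\Delta$. Every vertex lies on a simple path between the terminals, so deleting either terminal leaves a connected graph. We write $\Gamma^\top$ for $\Gamma$ with its terminals exchanged.

A diagram is *prime* if no internal vertex separates its terminals. The primes are the single edges and the parallel compositions. Every diagram is uniquely a series composition of primes.

If $\Gamma$ has $k$ internal vertices and $i\ne j$, put

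$$\mathsf m_{ij}(\Gamma)=n^{-k/2}\sum_\varphi\ {:}\prod_{e\in\Gamma}g^{\mathrm{color}(e)}_{\varphi(e)}{:}\,. \tag{10}$$

The sum is over injective labelings of the vertices by $\{1,\dots,n\}$ that send the terminals to $i,j$. The colons denote the Wick product, which replaces each power $g^l$ by the Hermite polynomial $\mathrm{He}_l(g)$. Let $M(\Gamma)$ have off-diagonal entries $\mathsf m_{ij}(\Gamma)/\sqrt n$ and zero diagonal, and put $M(\emptyset)=I$. For random matrices we use the norm $\|X\|_2^2=n^{-1}\mathbb E\|X\|_F^2$.

Distinct Wick monomials are orthogonal. Hence the inner product of $M(\Gamma)$ and $M(\Delta)$ tends to the number $\langle\Gamma,\Delta\rangle$ of isomorphisms from $\Gamma$ to $\Delta$. Here an isomorphism acts on vertices and edges, and preserves colors and terminals.

Let $\mathcal H$ be the Hilbert space spanned by the diagrams and the unit vector $\emptyset$. Let $\mathcal P$ be the closed span of the primes. Unique factorization identifies $\mathcal H$ with the full Fock space $\bigoplus_{k\ge0}\mathcal P^{\otimes k}$. Put

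$$\mathcal P_0=\mathcal P\ominus\mathbb Re_2,\qquad \mathcal G=\mathbb Re_2\oplus\bigoplus_{k\ge2}\mathcal P^{\otimes k}.$$

We will see that elements of $\mathcal P_0$ have semicircular spectra, while elements of $\mathcal G$ have Gaussian entries.

**Lemma A.2.** *(a) Suppose that each of $\Gamma,\Delta_1,\dots,\Delta_l$ is an edge or a series composition. Then, up to $O(n^{-1/2})$ in $L^2$,*

$$\mathsf m_{12}(\Gamma)\,\mathsf m_{12}(\parallel_i\Delta_i)=\mathsf m_{12}(\Gamma\parallel\Delta_1\parallel\dots\parallel\Delta_l)+\sum_j\langle\Gamma,\Delta_j\rangle\,\mathsf m_{12}(\parallel_{i\ne j}\Delta_i),$$

*where an empty parallel composition has value 1.*

*(b) Let $\Pi,\Pi_1,\dots,\Pi_l$ be prime, and put $\Delta=\Pi_1\cdots\Pi_l$. Then, up to $O(n^{-1/2})$ in $\|\cdot\|_2$,*

$$M(\Pi)M(\Delta)=M(\Pi\Delta)+\langle\Pi^\top,\Pi_1\rangle\,M(\Pi_2\cdots\Pi_l).$$

*Proof.* A product of two Wick monomials is a sum over partial pairings of equal variables, one from each factor. Each pairing contributes the Wick monomial of the unpaired variables. A product of two sums (10) therefore splits into boundedly many terms. A term is specified by merging $j$ pairs of vertices and pairing some coinciding edges of equal color.

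Call a vertex *dead* if its label is summed over and all its edges are paired. Let $d$ be the number of dead vertices. Every neighbor of a dead vertex belongs to both factors.

Summing over the label of a dead vertex gives a factor $n+O(1)$. By orthogonality, the sum over the $k$ remaining free labels has $L^2$ norm $O(n^{k/2})$. Thus, on the scale of (10), a term has size $O(n^{(d-j)/2})$.

(a) Only merged vertices can be dead. So $d\le j$, with equality only if all merged vertices are dead. If $\Gamma$ is an edge, it is either unpaired or paired with an edge $\Delta_i$ of its color, as claimed.

Otherwise, the internal vertices of $\Gamma$ form a connected graph, and no edge joins its terminals. The case $j=0$ gives the first term. If $d=j>0$, connectivity forces all internal vertices of $\Gamma$ and of exactly one $\Delta_i$ to be dead. The pairing is then an isomorphism between these two diagrams.

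(b) Consider entry $(1,2)$. Let $o$ be the vertex at which $\Pi$ ends and $\Delta$ begins. The case $j=0$ gives $M(\Pi\Delta)$.

Suppose that $j>0$, and follow a path in $\Pi-o$ from a merged vertex to terminal 1. Each dead vertex on the path is followed by a merged vertex, and terminal 1 is not dead. So some merged vertex $u$ is not dead. Hence $d\le j$, with equality only if $o$ and all merged vertices other than $u$ are dead.

In that case every path in $\Pi$ from $o$ to terminal 1 meets $u$. Since $\Pi$ is prime, $u$ is terminal 1. All of $\Pi-u$ is then dead, by connectivity. In $\Delta$, the vertex $u$ separates $o$ from terminal 2, and the pairing identifies the part between $o$ and $u$ with $\Pi^\top$. That part is prime, so it is $\Pi_1$, and $l\ge2$. This gives the second term off the diagonal.

In a diagonal entry, a term has size $O(n^{(d-j-1)/2})$. It survives only if $o$ and all merged vertices are dead. By connectivity, all edges are then paired. These terms sum to $\langle\Pi^\top,\Delta\rangle+O(1/n)$, and this inner product vanishes unless $l=1$. ∎

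Say that a sequence $X_n$ has *symbol* $u\in\mathcal H$ if $\limsup_n\|X_n-M(u')\|_2\to0$ as finite combinations $u'$ tend to $u$. Inner products of such sequences converge to those of their symbols. If a sequence is approximated arbitrarily well by sequences with symbols, then it has a symbol, namely the limit of theirs. All matrices below are jointly exchangeable, so $\|\cdot\|_2$ controls $\sqrt nX_{12}$ in $L^2$.

**Lemma A.3.** *Suppose that finitely many symmetric matrices have symbols $u_j\in\mathcal P$. Consider an expression formed from them by linear combinations, Lipschitz spectral functions, and products of bounded Lipschitz spectral functions. Its symbol is the same expression in the operators $\hat u_j$, applied to $\emptyset$.*

*Proof.* Let $u=u^\top\in\mathcal P$ and $y\in\mathcal H$ be finite combinations. By Lemma A.2(b), $M(u)M(y)$ has symbol $\hat uy$.

For nonreal $\zeta$, the resolvents $(M(u)-\zeta)^{-1}$ are uniformly bounded. The vectors $(\hat u-\zeta)y$, with complex coefficients allowed in $y$, are dense. Hence multiplication by the resolvent acts on symbols as $(\hat u-\zeta)^{-1}$. By the Stone–Weierstrass theorem, $f(M(u))$ acts as $f(\hat u)$ for every $f\in C_0(\mathbb R)$.

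Choose such an $f$ equal to the identity on a large interval. Choose finite symmetric $u_j'\in\mathcal P$ close to $u_j$. The matrices $f(M(u_j'))$ are bounded and have symbols $u_j'$. The claim holds for polynomials in them, and hence for the given expression by uniform approximation. The expression is Lipschitz in its inputs for $\|\cdot\|_2$, so we may let $u_j'\to u_j$. ∎

**Lemma A.4.** *Let $Z_n$ have a unit symbol in $\mathcal G$. Then $(g^1_{12},\sqrt nZ_{12})$ converges in law, with second moments, to a pair $(g,z)$ of independent standard Gaussians.*

*Let $\phi(g,z)$ be measurable in $g$ and continuous in $z$, with $|\phi|\le\phi_1(g)+C|z|$ for some $\phi_1\in L^2$. If $\mathbb E\phi=\mathbb Ez\phi=0$, then the matrix with zero diagonal and entries $\phi(g^1_{ij},\sqrt nZ_{ij})/\sqrt n$ has a symbol in $\mathcal P_0$.*

*Proof.* Let $u'\in\mathcal G$ be a finite unit combination. Lemma A.2(a) is the Hermite recursion. By hypercontractivity, its errors tend to zero in every $L^b$ with $b<\infty$. Hence

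$$\mathrm{He}_k(g^1_{12})\,\mathrm{He}_l(\mathsf m_{12}(u'))=\mathsf m_{12}\big(e_1^{\parallel k}\parallel u'^{\parallel l}\big)+o(1). \tag{11}$$

The main term has mean zero unless $k=l=0$. The method of moments shows that finite combinations in $\mathcal G$ have jointly Gaussian limiting entries, independent of $g^1_{12}$. Approximation gives the first claim. It also gives joint convergence of $(g^1_{12},\sqrt nZ_{12},\mathsf m_{12}(u'))$ to a Gaussian vector $(g,z,z')$.

Let $\phi_0$ be a finite part of the Hermite expansion of $\phi$. The indices $(k,l)=(0,0)$ and $(0,1)$ do not occur in it. Every other index in (11) gives $e_1$ or a combination of parallel compositions. So the matrix built from $\phi_0(g^1_{ij},\mathsf m_{ij}(u'))$ has a symbol in $\mathcal P_0$.

Its squared distance from the matrix in the lemma tends to $\mathbb E(\phi(g,z)-\phi_0(g,z'))^2$. Here the squares are uniformly integrable, and measurability in $g$ suffices because the law of $g^1_{12}$ is fixed. The limit can be made arbitrarily small by choosing $\phi_0$ and then $u'$. ∎

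**Proof of Theorem 2.1.** We prove a version with revealed entries. Give each pair an independent uniform label $u_{ij}\in[0,1]$. Fix $x\in[0,1)$, and reveal $\xi_{ij}$ when $u_{ij}<x$. Modify Algorithm 1 by setting $Y^{k+1}_{ij}=A_{ij}$ on revealed pairs, and $\omega_{k+1}=\Omega_x(r_k)$.

Write $(\xi_{ij},u_{ij})$ as a measurable function of $g^1_{ij}$. By Hermite expansion, $A$ has a symbol $a\in\mathcal P_0$ with $\|a\|^2=v$.

We have $(p/n)\hat\Sigma=\Sigma^{1/2}S_n\Sigma^{1/2}$, where $S_n$ is a white Wishart matrix independent of $g^1$. Let $G_n$ be a GOE matrix with off-diagonal part $M(e_2)$. Both matrices are orthogonally invariant. We can therefore couple them to have the same eigenvectors, with their eigenvalues in the same order. Convergence of the two spectral distributions shows that $S_n$ is approximated arbitrarily well in $\|\cdot\|_2$ by bounded Lipschitz functions of $G_n$. Thus Lemma A.3 applies, with $S_n$ represented by a free Poisson function $w$ of $\hat e_2$.

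We show by induction that $B^k$ has a symbol $b\in\mathcal P_0$ with

$$\langle b,a\rangle=\|b\|^2=v-1/\omega_k. \tag{12}$$

This holds for $k=0$. Write $\omega=\omega_k$, $r=r_k$ and $\omega'=\omega_{k+1}$.

*Spectral step.* By (12), $\omega b=\lambda a+\sqrt\lambda s$ for a unit vector $s\in\mathcal P_0$ orthogonal to $a$. By (F4) and Lemma A.3, $T^k$ is represented by the operator (3). Since $\tau(\sigma(t)^{-1}(1+a)^{-1})=1$, we obtain $\mathbb EL(W^k)\to\ell(\alpha,\omega)$.

The symbol $y$ of $X^k$ lies in the Fock space over $\operatorname{span}(a,b,e_2)$. The error $a-y$ is orthogonal to $\emptyset$ and $y$, and also to $b$ by Lemma A.1(a). Its squared norm is $1/(\omega+r)$. The symbol of $r(V^k-A)$ is

$$(\omega+r)(y-a)-\omega(b-a).$$

By (12), this vector is orthogonal to $\emptyset$, $a$ and $b$, so it lies in $\mathcal G$. Its squared norm is $(\omega+r)-2\omega+\omega=r$. Lemma A.4 gives

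$$(\xi_{12},u_{12},\sqrt nV^k_{12})\to(\xi,u,\xi+z/\sqrt r) \tag{13}$$

in law, with second moments, where $\xi,u,z$ are independent.

*Entrywise step.* The function $\eta_r$ is continuous and has at most linear growth. Indeed, let $\varrho$ be the density of $U=\sqrt r\,\xi+z$. Two applications of Jensen's inequality give

$$e^{\mathbb E[z\mid U]^2/2}\le\mathbb E[e^{z^2/2}\mid U]=\frac1{\sqrt{2\pi}\,\varrho(U)}\le e^{(U^2+rv)/2}.$$

Let $\hat\xi$ equal $\xi$ if $u<x$, and $\eta_r(\xi+z/\sqrt r)$ otherwise. Then

$$\mathbb E(\hat\xi-\xi)^2=(1-x)e(r)=\frac1{\omega'+r},\qquad \mathbb Ez\hat\xi=\frac{\sqrt r}{\omega'+r}.$$

The first identity gives the limiting error of $Y^{k+1}$. The second follows from $\mathbb E(\hat\xi-\xi)V=0$.

Off the diagonal, $\sqrt nB^{k+1}$ is given entrywise by the function

$$\phi=\xi+\big[(\omega'+r)(\hat\xi-\xi)-\sqrt r\,z\big]/\omega' .$$

The diagonal of $B^{k+1}$ is negligible, because the symbol of $V^k$ is orthogonal to $\emptyset$. The two identities give $\mathbb E\phi=\mathbb Ez\phi=0$ and $\mathbb E\xi\phi=\mathbb E\phi^2=v-1/\omega'$. Lemma A.4 completes the induction.

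*Convergence.* Put $J=r\operatorname{Var}(\xi\mid V)\mathbf 1_{u\ge x}$. By (F1),

$$\Omega_x'(r)=\operatorname{Var}(J)/(\mathbb EJ)^2\ge0. \tag{14}$$

So $r\mapsto R(\alpha,\Omega_x(r))$ is continuous and nondecreasing. Its values lie in $[r_0,\gamma^2\alpha]$, and $r_0\ge\alpha$. Hence $r_k$ increases to its smallest fixed point. ∎

### A.3 Proof of Theorem 3.1

Let $r(\beta,x)$ be the solution of (4), and put $\omega(\beta,x)=\Omega_x(r(\beta,x))$. Both are continuous, by uniqueness and compactness. Both are nondecreasing in each argument, by Lemma A.1(c) and (14).

*An identity between two areas.* Define

$$\Phi(\beta,x,r,\omega)=\Psi(\beta,\omega)+(1-x)i(r)-\tfrac12\log(1+r/\omega).$$

By Lemma A.1(b) and (F1),

$$2\partial_r\Phi=(1-x)e(r)-\frac1{\omega+r},\qquad 2\partial_\omega\Phi=m(\beta,\omega)-\frac1{\omega+r}.$$

Both derivatives vanish at solutions of (4).

Follow the solution as $\beta$ goes from 0 to $\alpha$ with $x=0$, and then as $x$ goes from 0 to 1 with $\beta=\alpha$. This path is continuous and monotone, so the chain rule applies along it. At its start, $r\to0$ and $\Phi\to0$. At its end, $r$ is bounded and $\omega\to\infty$, so again $\Phi\to0$. Therefore

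$$\Phi_*:=\Phi(\alpha,0,r_*,\omega_*)=\int_0^\alpha\ell(\beta,\omega(\beta,0))\,d\beta=\int_0^1i(r(\alpha,x))\,dx. \tag{15}$$

*Upper bound.* Put $\ell_n(j)=\frac2nI(A;y_{j+1}\mid y_1,\dots,y_j)$. The predictive law minimizes expected Kullback–Leibler loss. So every estimator $W$ based on $j$ samples satisfies

$$\ell_n(j)\le\mathbb EL(W). \tag{16}$$

Taking $W=I$ shows that $\ell_n$ is bounded. Taking $W=W^k$ and letting $k\to\infty$ gives $\limsup_n\ell_n(\lfloor\beta n\rfloor)\le\ell(\beta,\omega(\beta,0))$. The chain rule, the reverse Fatou lemma and (15) yield $\limsup I(A;\mathcal D)/N\le\Phi_*$.

*Lower bound.* Let $\mathcal R_x$ record the positions and values of the entries revealed at level $x$, excluding the pair $\{1,2\}$. Put $i_n(x)=I(\xi_{12};\mathcal D,\mathcal R_x)$, which is nondecreasing in $x$. Apply the chain rule to the independent entries of $A$, in the order of their labels. This gives

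$$I(A;\mathcal D)/N=\int_0^1i_n(x)\,dx .$$

Conditionally on $u_{12}\ge x$, the entry $V^k_{12}$ is a function of $(\mathcal D,\mathcal R_x)$. Use (13), data processing and lower semicontinuity of mutual information, and then let $k\to\infty$. We obtain

$$\liminf_ni_n(x)\ge i(r(\alpha,x)). \tag{17}$$

Fatou's lemma and (15) give $\liminf I(A;\mathcal D)/N\ge\Phi_*$. This proves (i).

*Posterior marginals.* Subtract the integral of (17) over $[\delta,1]$ from (i). Monotonicity of $i_n$ gives

$$\limsup_n\delta\,i_n(0)\le\int_0^\delta i(r(\alpha,x))\,dx .$$

Divide by $\delta$ and let $\delta\to0$. Together with (17), this shows that $I(\xi_{12};\mathcal D)\to i(r_*)$.

Let $f$ be bounded. Let $Q$ quantize the line into finitely many intervals, and put $Q_n=Q(\sqrt nV^k_{12})$. By Pinsker's inequality,

$$\mathbb E\big(\mathbb E[f(\xi_{12})\mid\mathcal D]-\mathbb E[f(\xi_{12})\mid Q_n]\big)^2\le2\|f\|_\infty^2\big(I(\xi_{12};\mathcal D)-I(\xi_{12};Q_n)\big).$$

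Write $E_n(f)$ for the least mean squared error in estimating $f(\xi_{12})$ from $\mathcal D$. Write $E(f,r)$ for the corresponding error in (2). Letting $n\to\infty$ and then refining $Q$, we get

$$\liminf_nE_n(f)\ge E(f,r_k)-2\|f\|_\infty^2\big(i(r_*)-i(r_k)\big).$$

The estimator $f_{r_k}(\sqrt nV^k_{12})$ has limiting error $E(f,r_k)$. Pythagoras' theorem now proves (ii) for bounded $f$. Both $\sqrt{E_n(f)}$ and $\sqrt{E(f,r)}$ are 1-Lipschitz in $f\in L^2(P)$. Truncation therefore extends (ii) to the identity, which also proves the first limit in (iii).

*Kullback–Leibler loss.* The sequence $\ell_n(j)$ is nonincreasing in $j$. Apply (i) and (15) at $\alpha$ and at $\alpha+\delta<\bar\alpha$ to obtain

$$\liminf_n\ell_n(p)\ge\frac1\delta\int_\alpha^{\alpha+\delta}\ell(\beta,\omega(\beta,0))\,d\beta .$$

Let $\delta\to0$ and use (16). Theorem 2.1 supplies the matching upper bound. ∎

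### A.4 Proof of Theorem 3.2

At a solution of (4), the variable $J$ in (14) has mean $q=r/(\omega+r)$. It suffices to show that, at every solution,

$$D\operatorname{Var}(J)/q^2<1 \tag{18}$$

for one of the functions $D$ in Lemma A.1(c). The continuous function $R(\beta,\Omega_x(r))-r$ is then strictly decreasing near each of its zeros, so it has only one.

Put $U=\sqrt r\,\xi+z$ and $J_0=\operatorname{Var}(z\mid U)$. Then $J=J_0\mathbf 1_{u\ge x}$.

**(a)** Let $\zeta(U)=\mathbb E[z\mid U]$, so that $\zeta'=1-J_0$. Gaussian integration by parts gives $\mathbb E\zeta^4=\mathbb Ez\zeta^3=3\,\mathbb E\zeta^2(1-J_0)$. Hence

$$2\ge\mathbb E\big(\mathbb E[z^2-1\mid U]\big)^2=\mathbb E(J_0-1+\zeta^2)^2=\mathbb E(J_0-1)^2+\tfrac13\mathbb E\zeta^4 .$$

It follows that $\mathbb EJ^2\le1+2q$, and so $\operatorname{Var}J\le2$.

By (5) and $1\le h\le\gamma^2$,

$$\frac{D_2}{q^2}\le\mathbb E(h/H-1)^2+\mathbb E(H/h-1)^2\le\gamma^4\Big[\frac1{(1-v\gamma^2)^2}-1+2v+v^2\Big]+2(\gamma^2-1)^2 .$$

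The right side increases with $v$. At $v=1/16$ we have $\gamma^2<1.15$, and the right side is less than $0.44$. So the left side of (18) is less than $0.88$.

**(b), (c)** In this part all constants are absolute. The quantity $\mathbb E(1+a_1)^{-5/4}$ increases with $v$, by convexity. It is finite at $v=1/4$, because the semicircle density vanishes like a square root at its edge. Since $1\le h\le4$ and $1/H\le4$, we get $D_{5/4}\le Cq^{5/4}$.

Also $J\le\mathbb E[z^2\mid U]$, so Hölder's inequality gives

$$\mathbb EJ^2\le(\mathbb EJ)^{7/8}(\mathbb EJ^9)^{1/8}\le q^{7/8}(\mathbb Ez^{18})^{1/8}.$$

The left side of (18) is thus at most $Cq^{1/8}$. It remains to show that $q\le r\,e(r)$ is small.

In case (c), take $\bar\alpha=\varepsilon_0$. Then $q\le rv\le\gamma^2v\beta\le\varepsilon_0$.

In case (b), estimate $\sqrt r\,\xi$ by soft thresholding $U$ at level $b$. This gives

$$r\,e(r)\le\mathbb E(|z|-b)_+^2+2\varepsilon(1+b^2).$$

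With $b=\varepsilon^{-1/4}$, the bound tends to zero with $\varepsilon$, uniformly in $r$ and $P$.

**(d)** By (F2), $\operatorname{Var}(\xi\mid V)\le1/r$. So $0\le J\le1$ and $\operatorname{Var}J\le q(1-q)$. Since $D_0<r/\omega=q/(1-q)$, inequality (18) follows. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 4.1.** Apply Theorem 3.1(ii) to $f=\mathbf 1_{\xi\neq0}$. It shows that $\pi_n=\mathbb P(\xi_{12}\ne0\mid\mathcal D)$ converges in law to $\pi=\mathbb P(\xi\ne0\mid V)$, where $V$ is given by (2) with $r=r_*$. For every $b\ge0$, the true and false positive rates of any rule satisfy

$$\varepsilon\,\mathrm{TPR}-b(1-\varepsilon)\,\mathrm{FPR}\le\mathbb E\big(\pi_n-b(1-\pi_n)\big)_+\to\mathbb E\big(\pi-b(1-\pi)\big)_+ .$$

The limiting inequalities describe the supporting lines of the continuous concave curve $\mathrm{ROC}_{r_*}$. This proves the bound. The scalar likelihood ratio is strictly convex in $V$, so its level sets are finite. Attainment therefore follows from Theorem 2.1. ∎

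**Proof of Corollary 4.2.** For small $\varepsilon$, Theorem 3.2(b) applies. The least error per pair then tends to $\mathbb E\min(\pi,1-\pi)$, which is the Bayes error in (2).

We have $v\gamma^2=((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$, so $\alpha=2\beta\varepsilon\log(1/\varepsilon)/(v\gamma^2)\to0$. By (6), $r_*\sim\gamma^2\alpha$. The scalar problem is therefore to distinguish $\mathcal N(0,1)$ from $\mathcal N(\pm b,1)$, where $b^2\sim2\beta\log(1/\varepsilon)$ and the alternative has prior probability $\varepsilon$.

If $\beta>1$, thresholding the absolute value at $\sqrt{2\log(1/\varepsilon)}$ has error $o(\varepsilon)$.

If $\beta<1$, the posterior odds under the alternative are at most $2\varepsilon\exp(b^2/2+b|z|)$, which tends to zero in probability. The Bayes test then misses a fraction $1-o(1)$ of the edges. Selecting no edges has error $\varepsilon$, so the ratio tends to 1. ∎
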